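# Competitive Gradient Descent with Many Players: Smooth Stationary Methods That Ignore Own Curvature Need $\kappa^{\Theta(n)}$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive gradient descent (CGD) uses the mixed second derivatives of a game but discards each player's own curvature. We study what this choice costs with $n$ players. We consider interactions that guarantee a unique Nash equilibrium for all strongly convex quadratic private costs, with own curvatures in a known range of ratio $\kappa$.

We construct a family of quadratic zero-sum games on which every smooth, time-invariant method that evaluates one gradient per iteration, and is not told the curvatures, has a worst-case local rate no better than $1-2\kappa^{-cn}$. Here $c>0$ is universal, $n\ge4$, and $\kappa$ exceeds a very large universal constant. The method may be centralized, have any finite memory, and depend arbitrarily on the mixed derivatives. Conversely, a simple variant of CGD attains the local rate $1-\kappa^{-n}$ for all such interactions, regardless of their strength and dimension. For costs that satisfy only a secant bound and need not be convex, we prove a second exponential lower bound. It holds for every $\kappa>1$ and covers all deterministic linear methods, including time-varying ones.

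## 1 Introduction

**Local games:** Suppose that player $i\in\{1,\dots,n\}$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $f_i(x_1,\dots,x_n)$. Write $F=(\nabla_1f_1,\dots,\nabla_nf_n)$ and split the game Hessian as
$$DF=H+B.$$
The block diagonal matrix $H$ contains the *own curvatures* $H_i=D^2_{ii}f_i$. The *interaction* $B$ contains the mixed derivatives $B_{ij}=D^2_{ij}f_i$ for $i\ne j$. Unless stated otherwise, $\mu I\preceq H_i\preceq\ell I$ for known $0<\mu<\ell$, and $\kappa=\ell/\mu$.

Schäfer and Anandkumar [2019] introduced CGD for two players. Its update
$$x^{k+1}=x^k-\eta(I+\eta B)^{-1}F(x^k) \tag{1}$$
is the equilibrium of a local game that retains $B$ and omits $H$. In zero-sum games, its stepsize need not shrink as the interaction grows. They argue that omitting $H$ is the right design, and propose multilinear local models as a route to more players. We ask how far methods with this information can go.

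**Competition among many players:** We call $B$ *competitive* if $H+B$ is invertible for every symmetric positive definite block diagonal $H$. Thus every quadratic game with interaction $B$ and positive own curvatures has exactly one Nash equilibrium. If $B$ is not competitive, some such game has no equilibrium at all. This is therefore the largest class for which one can hope for convergence whatever the curvatures are.

For vectors with $v^\top w>0$, the positive definite matrix $ww^\top/(v^\top w)+I-vv^\top/\|v\|^2$ maps $v$ to $w$. Hence $B$ is competitive exactly when no real $v\neq0$ satisfies
$$\text{for each }i:\qquad v_i^\top(Bv)_i<0\quad\text{or}\quad v_i=(Bv)_i=0. \tag{2}$$
Such a $v$ would be a joint move that lowers the interaction cost of everyone who moves and leaves the other players' gradients unchanged. Two-player zero-sum games are competitive, since their $B$ is skew-symmetric. For scalar strategies, competitiveness is the $P_0$ property of Fiedler and Pták [1966].

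**A ring of players:** Our hard example has $n\ge3$ scalar players with costs
$$f_i=u_i(x_i)-x_ix_{i+1}\quad(i<n),\qquad f_n=u_n(x_n)+x_nx_1. \tag{3}$$
Each player wants to follow the next, except that the last wants to oppose the first. This is the pattern of Jordan's [1993] matching pennies game. For quadratic $u_i$ with $u_i''=h_i$,
$$\det(H+B)=1+h_1\cdots h_n, \tag{4}$$
so the ring is competitive. Replacing $f_i$ by $f_i-f_{i+1}$, with indices modulo $n$, makes the costs sum to zero without changing $F$. On the ring we always take $[\mu,\ell]=[\kappa^{-1/2},\kappa^{1/2}]$.

**Existing works:** The closest work is that of Ma et al. [2021], who extend (1) to $n$ players. They prove local convergence at stable fixed points, where the symmetric part of the game Hessian is positive semidefinite. The ring violates this condition when the curvatures are small. For two-player convex-concave games with bilinear coupling, Kovalev and Borodich [2024] give matching upper and lower bounds that are polynomial in the condition numbers.

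Spectral lower bounds for stationary methods were developed by Arjevani et al. [2016] and extended to $n$-player games by Ibrahim et al. [2020]. They depend on the ratio of the extreme eigenvalue moduli of the game Hessian, which is at most $n\kappa$ on the ring.

Saari and Simon [1978] study how much of a Jacobian a price mechanism must know in order to converge. Hart and Mas-Colell [2003] and Toonsi and Shamma [2025] prove impossibility results for uncoupled dynamics. These results concern whether convergence is possible. In our setting the players may share all gradients and mixed derivatives, convergence is always possible, and the question is its speed.

**Our contributions:** We determine the best local rate of smooth stationary methods that use one gradient per iteration and ignore $H$, up to the constant in the exponent.

- Damping the players' gradients by different factors gives CGD the local rate $1-\kappa^{-n}$ for every competitive interaction (Theorem 2.1).
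- For $n\ge4$ and sufficiently large $\kappa$, no method in this class improves on $1-2\kappa^{-cn}$ on the quadratic ring (Theorem 3.1). This is our main result.
- For costs that satisfy only a secant bound, an exponential lower bound holds for every $\kappa>1$ and every deterministic linear method, stationary or not (Theorem 4.1).

Independence of the interaction strength thus extends from two players to many, but the exponent of $\kappa$ must grow linearly with their number.

## 2 Staggered competitive gradient descent

We begin with the method that attains the upper bound.

> **Algorithm 1: Staggered CGD**
>
> Set $\omega_i=\kappa^{1-i}$ and $\Omega=\operatorname{diag}(\omega_1I,\dots,\omega_nI)$.
>
> For $k=0,1,\dots$, set $\;x^{k+1}=x^k-\big(\ell I+B(x^k)\big)^{-1}\Omega F(x^k)$.

Its step $\Delta$ is the Nash equilibrium of the local game in which player $i$ minimizes
$$\omega_i\Delta_i^\top\nabla_if_i+\sum_{j\ne i}\Delta_i^\top B_{ij}\Delta_j+\frac\ell2\|\Delta_i\|^2 .$$

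**Why equal treatment fails:** On the ring with $H=hI$, the iteration matrix of (1) has the eigenvalue $(1-\eta h)/(1-\eta e^{\mathrm i\pi/n})$. Its modulus exceeds one when $\eta(h^2-1)>2(h-\cos(\pi/n))$. This happens for $h=4$ whenever $\eta>7/15$, and for $h=1/4$ whenever $\eta<8/15$. So no common stepsize works, already for three players and $\kappa=16$.

**Local convergence for all competitive interactions:** Stabilization by separated time scales goes back to Fisher and Fuller [1958]. The next theorem shows that, inside CGD, one fixed separation works for every competitive interaction.

**Theorem 2.1.** *Let the $f_i$ be twice continuously differentiable near a point $x^*$ with $F(x^*)=0$. Suppose that $B(x^*)$ is competitive and $\mu I\preceq H_i(x^*)\preceq\ell I$ for all $i$. Then the derivative of the update of Algorithm 1 at $x^*$ has spectral radius at most $1-\kappa^{-n}$. For every starting point close enough to $x^*$,*
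$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le1-\kappa^{-n}.$$

The neighbourhood and the length of the transient may depend on the game. The proof uses a block analogue of Kellogg's [1972] eigenvalue bound for $P$-matrices.

**Lemma 2.2.** *Let $B$ be competitive. Let $K$ be block diagonal, with complex blocks $K_i$ that are diagonal in real orthonormal bases. Suppose that the eigenvalues of $K_i$ are nonzero with arguments in $[-\phi_i,\phi_i]$, and that $\sum_i\phi_i<\pi/2$. Then $K+B$ is invertible.*

*Proof.* Suppose that $(K+B)z=0$ with $z\ne0$. Put $v=\operatorname{Re}(e^{\mathrm i\psi}z)$ for $\psi\in[0,\pi)$. If $z_i=0$, then $v_i=(Bv)_i=0$. Otherwise, let $\xi_k$ be the eigenvalues of $K_i$ and $z_{ik}$ the coordinates of $z_i$ in the corresponding real basis. Then
$$-2v_i^\top(Bv)_i=\operatorname{Re}\sum_k\xi_k|z_{ik}|^2+\operatorname{Re}\Big(e^{2\mathrm i\psi}\sum_k\xi_kz_{ik}^2\Big).$$
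Set $W=\sum_k|\xi_k||z_{ik}|^2>0$. The first term is at least $W\cos\phi_i>0$. The second has the form $W'\cos(2\psi+\psi_i)$ with $0\le W'\le W$. Their sum is positive unless $\cos(2\psi+\psi_i)\le-\cos\phi_i$, which excludes a set of $\psi$ of measure $\phi_i$. These sets do not cover $[0,\pi)$. Any remaining $\psi$ gives a nonzero $v$ satisfying (2), a contradiction. ∎

*Proof of Theorem 2.1.* Since $F(x^*)=0$ and $B$ is continuous, the update is differentiable at $x^*$. Its derivative is $I-J$, where $J=(\ell I+B)^{-1}\Omega(H+B)$.

Suppose that $Jz=\lambda z$ with $z\neq0$, and that $\lambda$ lies outside the closed disc with diameter $[\kappa^{-n},1]$. Rearranging gives $(K+B)z=0$ with
$$K_i=\ell\,\frac{\omega_iH_i/\ell-\lambda I}{\omega_i-\lambda}.$$
Both $\omega_i$ and the eigenvalues of $\omega_iH_i/\ell$ lie in the segment $[\kappa^{-i},\kappa^{1-i}]$. The eigenvalues of $K_i$ are therefore nonzero, and their arguments are bounded by the angle $\phi_i$ that this segment subtends at $\lambda$.

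The $n$ segments tile $[\kappa^{-n},1]$, so $\sum_i\phi_i$ is the angle subtended by the whole interval. By Thales' theorem it is less than $\pi/2$. This contradicts Lemma 2.2.

The spectrum of $I-J$ thus lies in the disc with diameter $[0,1-\kappa^{-n}]$. The last claim follows from Ostrowski's theorem: a fixed point at which the derivative has spectral radius $\rho<1$ attracts nearby orbits with root rate at most $\rho$ [Ortega and Rheinboldt, 1970, Section 10.1]. ∎

## 3 Momentum, optimism, or preconditioning?

Algorithm 1 is very slow when there are many players. We now show that none of the three remedies in the section title can remove the exponential dependence.

**Curvature-blind methods:** A *curvature-blind method* has a state $s$ of any finite dimension and iterates
$$x^k=\Xi(s^k),\qquad s^{k+1}=\Gamma\big(s^k,F(x^k)\big).$$
It must be able to rest wherever the gradient vanishes. That is, there is a map $\bar s$ with
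$$\Xi(\bar s(x))=x,\qquad\Gamma(\bar s(x),0)=\bar s(x)\qquad\text{for all }x. \tag{5}$$
The maps $\Xi,\Gamma,\bar s$ are continuously differentiable and do not depend on $k$. They may depend arbitrarily on $B,\mu,\ell$, but not on $H$ or $x^*$.

On a quadratic game $F(x)=(H+B)(x-x^*)$, the *local rate* of the method is the spectral radius of the derivative of $s^k\mapsto s^{k+1}$ at $\bar s(x^*)$. A local rate of $1-\varepsilon$ corresponds asymptotically to about $1/\varepsilon$ iterations per constant factor of accuracy.

The class contains the following methods, where $F^k=F(x^k)$.

| Method | $x^{k+1}-x^k$ |
|---|---|
| Simultaneous gradient descent | $-\eta F^k$ |
| Linearized CGD | $-\eta(I-\eta B)F^k$ |
| Symplectic gradient adjustment, fixed weight | $-\eta\big(I-\gamma(B-B^\top)\big)F^k$ |
| Optimistic gradient descent | $-\eta(2F^k-F^{k-1})$ |
| CGD and polymatrix CGD | $-\eta(I+\eta B)^{-1}F^k$ |
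| Staggered CGD | $-(\ell I+B)^{-1}\Omega F^k$ |

It also allows dense preconditioners, matrix-valued momentum of any finite order, and smooth nonlinear feedback.

On the ring and its zero-sum version, every derivative $\partial_jf_i$ is a fixed linear function of $(x,F(x))$, and every mixed derivative is a known constant. A curvature-blind method therefore knows the complete multilinear local model of every player, up to its constant term.

**The lower bound:** We prove the following theorem in Appendix A.

**Theorem 3.1.** *There are universal constants $c>0$ and $\kappa_0$ such that the following holds for all $n\ge4$ and $\kappa\ge\kappa_0$. For every curvature-blind method there are $h_1,\dots,h_n\in[\kappa^{-1/2},\kappa^{1/2}]$ for which its local rate on the ring (3), with $u_i=h_ix_i^2/2$, is at least*
$$1-2\kappa^{-cn}.$$

The proof gives $c=10^{-5}$ and $\kappa_0=2^{2000}$. We have not optimized these values, and the theorem should be read as a statement about the order of the exponent. Note that $\kappa_0$ does not depend on $n$.

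**Corollary 3.2.** *Let $\rho_*(n,\kappa)$ be the supremum, over competitive $n$-player interactions, of the infimum over curvature-blind methods of the worst-case local rate. For $n\ge4$ and $\kappa\ge\kappa_0$,*
$$\kappa^{-n}\le1-\rho_*(n,\kappa)\le2\kappa^{-cn}.$$

**The idea of the proof:** The characteristic polynomial of a method deforms the constant $1$ into a multiple of $1+\prod_ih_i$. It does so holomorphically, through polynomials that are affine in each $h_i$ and have no zeros on the box of curvatures. A faster method gives a deformation of shorter hyperbolic length. For a single curvature, this is the gain margin argument of Tannenbaum [1980], which Ugrinovskii et al. [2023] applied to the heavy ball method.

Varying one curvature at a time yields only a polynomial bound. We instead view $1+\prod_ih_i$ as a partition function with two phases and a sharp transition at $\prod_ih_i=1$. The link between zeros and phase transitions is that of Yang and Lee [1952]. We show that the transition can move only at speed $O(1/n)$ while it is sharp. We then show that it cannot lose its sharpness without moving on some face of the box.

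**Why is the ring hard?** Several natural explanations can be ruled out.

- *The number of players:* If $B$ is skew-symmetric, then (1) with $\eta=2/(\ell+\mu)$ contracts by $(\kappa-1)/(\kappa+1)$ for every $n$. Indeed, its iteration matrix is $(I+\eta B)^{-1}(I-\eta H)$, and the first factor has norm at most one.
- *The spread of the eigenvalues:* An eigenvalue $\lambda$ of $H+B$ on the ring satisfies $\prod_i(h_i-\lambda)=-1$. Some factor has argument at least $\pi/n$ in absolute value, so $|\lambda|\ge\mu\sin(\pi/n)$. Also $|\lambda|\le2\ell$. The ratio of the extreme moduli is thus at most $n\kappa$.
- *The size of the inverse:* The matrix $(H+B)^{-1}$ can be exponentially large on the ring. This remains true if we delete the term $x_nx_1$. But then $B$ is strictly triangular, and (1) again has local rate at most $(\kappa-1)/(\kappa+1)$.

The difficulty comes from not knowing $H$. Newton's method solves the quadratic ring in one step. A method can also recover $H$ by dividing gradient differences by step lengths. Such a rule is not differentiable at rest, so the smoothness assumption in Theorem 3.1 cannot be dropped.

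## 4 Schedules and nonquadratic costs

Theorem 3.1 does not cover stepsize schedules or methods with several gradients per iteration, such as extragradient. We can treat these on a larger class of costs, with much better constants.

**Costs with bounded secants:** A *secant-bounded ring* is a game (3) with $C^\infty$ functions $u_i$ and a point $x^*$ such that $F(x^*)=0$ and
$$\kappa^{-1/2}\le\frac{u_i'(y)-u_i'(x_i^*)}{y-x_i^*}\le\kappa^{1/2}\qquad\text{for all }i\text{ and }y\ne x_i^*.$$
The $u_i$ need not be convex. Still, $F(x)=(\tilde H(x)+B)(x-x^*)$ for a diagonal matrix $\tilde H(x)$ with entries in $[\mu,\ell]$, and $x^*$ is the unique Nash equilibrium. If $B$ were skew-symmetric, the contraction argument of Section 3 would apply unchanged.

**Linear methods:** A *linear method* starts at $x^0=0$ and sets
$$x^k=\sum_{j<k}M_{kj}F(x^j).$$
The deterministic matrices $M_{kj}$ may depend on $k,j,B,\kappa$, and even on the full Hessians at $x^0,\dots,x^{k-1}$. This includes extragradient, consensus optimization, damped Newton steps and nested loops, with arbitrary prescribed schedules.

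**Theorem 4.1.** *Let $n\ge3$, $\kappa>1$ and $N\ge0$. For every linear method,*
$$\sup\frac{\|x^N-x^*\|}{\|x^0-x^*\|}\ \ge\ \Big(1+\frac{4\kappa^{(3-n)/4}}{\kappa-1}\Big)^{-N},$$
*where the supremum is over secant-bounded rings with $x^*\neq0$. In particular, guaranteeing that the error is halved takes at least $(\kappa-1)\kappa^{(n-3)/4}/6$ gradient evaluations.*

The proof is in Appendix B.

**The exponent is correct up to a factor of two:** Hold $x_1$ fixed and update $x_{i+1}\leftarrow x_{i+1}+F_i(x)$ for $i=1,\dots,n-1$ in turn. Afterwards $F_n=(1+\prod_i\tilde h_i)(x_1-x_1^*)$, where the $\tilde h_i$ are secant slopes. The step $x_1\leftarrow x_1-F_n/(1+\kappa^{n/2})$ then multiplies $|x_1-x_1^*|$ by at most $1-\kappa^{-n/2}$. This sweep uses $n$ gradient evaluations.

## 5 Conclusion and outlook

Local models built from gradients and mixed derivatives suffice for local convergence under every competitive interaction, at a rate independent of its strength. For smooth stationary methods with one gradient per iteration, the price is $\kappa^{\Theta(n)}$ iterations once $\kappa$ is large. A polynomial guarantee in this class of games must give up one of these properties or use the players' own curvature.

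Three questions remain open. First, we do not know the constant in the exponent. Second, Theorem 3.1 may hold for every $\kappa>1$, as Theorem 4.1 does. Third, we do not know whether a fixed number of gradients per iteration helps on quadratic games, since the characteristic polynomial is then no longer affine in each curvature.

## References

- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR* 17, 2016.
- M. Fiedler, V. Pták. Some generalizations of positive definiteness and monotonicity. *Numer. Math.* 9, 1966.
- M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.
- S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.* 93, 2003.
- A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
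- J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games Econ. Behav.* 5, 1993.
- R. B. Kellogg. On complex eigenvalues of M and P matrices. *Numer. Math.* 19, 1972.
- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
- J. Ma, A. Letcher, F. Schäfer, Y. Shi, A. Anandkumar. Polymatrix competitive gradient descent. arXiv:2111.08565, 2021.
- J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.
- D. G. Saari, C. P. Simon. Effective price mechanisms. *Econometrica* 46, 1978.
- F. Schäfer, A. Anandkumar. Competitive gradient descent. *NeurIPS*, 2019. arXiv:1905.12103.
- A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32, 1980.
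- S. A. Toonsi, J. S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.
- V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
- C. N. Yang, T. D. Lee. Statistical theory of equations of state and phase transitions I. *Phys. Rev.* 87, 1952.

## A Proof of the lower bound for stationary methods

Put $a=\sqrt\kappa$, $\beta=\log a$ and $\delta=(\log2)/\beta$. The assumption $\kappa\ge2^{2000}$ means that $\delta\le1/1000$.

Suppose that a curvature-blind method has local rate at most $\rho\in(0,1)$ for all $h\in[1/a,a]^n$. If no such $\rho$ exists, the theorem is immediate. We bound
$$L=\log\frac{1+\rho}{1-\rho}$$
from below.

### A.1 The characteristic polynomial

Let $A=\partial_s\Gamma$, $R=\partial_F\Gamma$, $C=D\Xi$ and $E=D\bar s$, evaluated at the rest state for $x^*=0$. Differentiating (5) gives $CE=I$ and $AE=E$. The derivative of the iteration is $A_h=A+R(H+B)C$. Define
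$$p(\zeta,h)=\det(I-\zeta A_h).$$
Then $p(0,h)=1$, and $p$ has no zeros with $|\zeta|<1/\rho$ and $h\in[1/a,a]^n$. By continuity, $p$ is positive there when $\zeta$ is real.

**Lemma A.1.** *The polynomial $p$ is affine in each $h_i$, and $p(1,h)$ is a positive multiple of $1+\prod_ih_i$.*

*Proof.* The variable $h_i$ enters $A_h$ through a matrix of rank at most one, which gives the first claim.

Let $h\in\mathbb C^n$ satisfy $\prod_ih_i=-1$. By (4), there is $v\ne0$ with $(H+B)v=0$. Then $Ev\ne0$ and $A_hEv=Ev$, so $p(1,h)=0$.

Write $p(1,h)=\sum_Sp_S\prod_{i\in S}h_i$ and substitute $h_n=-1/(h_1\cdots h_{n-1})$. The result is identically zero. The sets $S=\emptyset$ and $S=\{1,\dots,n\}$ give the constants $1$ and $-1$. The other sets give distinct nonconstant Laurent monomials, up to sign. So these two sets have equal coefficients and all other coefficients vanish. ∎

Let $m=\lfloor n/4\rfloor$ and fix $h_i=1$ for $i>4m$. From now on, $h$ has $4m$ coordinates and all sets are subsets of $\{1,\dots,4m\}$.

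The map $t\mapsto\rho^{-1}\tanh(t/2)$ sends the strip $\Sigma=\{|\operatorname{Im}t|<\pi/2\}$ onto the disc $|\zeta|<1/\rho$. It sends $0$ to $0$ and $L$ to $1$. Thus
$$P(t,h)=p\big(\rho^{-1}\tanh(t/2),h\big)$$
is holomorphic in $t\in\Sigma$, has no zeros on $\Sigma\times[1/a,a]^{4m}$, and is positive there for real $t$.

### A.2 A slowly varying set function

For a set $T$, let $h^T_i=a/2$ if $i\in T$ and $h_i^T=2/a$ otherwise. Define
$$w_T(t)=(2/a)^{|T|}P(t,h^T),\qquad g_t(T)=\beta^{-1}\log w_T(t)\quad(t\in\mathbb R).$$
Since $\log(a/2)=\beta(1-\delta)$, Lemma A.1 gives
$$g_0(T)=-(1-\delta)|T|,\qquad g_L(T)=\text{const}+\beta^{-1}\log\cosh\big(\beta(1-\delta)(|T|-2m)\big). \tag{6}$$
A dot denotes differentiation in $t$.

**Lemma A.2.** *The following hold for every real $t$.*

1. *For all $T$ and $i$, we have $|g_t(T\cup\{i\})-g_t(T)|\le1$.*
2. *Let $S\subset U$ and $\sigma\in\mathbb R$. Let $\nu$ be the law on $\{T:S\subset T\subset U\}$ proportional to $\exp\big(\beta(g_t(T)+\sigma|T|)\big)$. Then*
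$$\big|\operatorname{Cov}_\nu(\dot g_t(T),|T|)\big|\le\frac{|U\setminus S|}{2\beta}.$$

*Proof.* A positive affine function on $[1/a,a]$ is a positive combination of $h-1/a$ and $a-h$. For each of these two functions, the value at $a/2$ divided by the value at $2/a$ lies in $[1/2,a^2/2]$. Hence $w_{T\cup\{i\}}/w_T\in[1/a,a]$, which is the first claim.

For the second claim, fix $i\in U\setminus S$. Let $Z_1(t)$ be the sum of $e^{\beta\sigma|T|}w_T(t)$ over the sets $S\subset T\subset U$ that contain $i$. Let $Z_0(t)$ be the sum over those that do not.

Take $r_0,r_1\ge0$, not both zero. The coefficient of $P(t,h^T)$ in $r_0Z_0+r_1Z_1$ is a product of nonnegative factors, one for each coordinate. So $r_0Z_0+r_1Z_1$ is a positive constant times $\mathbb E\,P(t,h^T)$, for a random set $T$ with independent coordinates. Because $P$ is affine in each coordinate, this expectation equals $P(t,\mathbb E\,h^T)$, which has no zeros in $\Sigma$.

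Thus $Z_1/Z_0$ is holomorphic on $\Sigma$ and omits $(-\infty,0]$. The function $\frac12\operatorname{Log}(Z_1/Z_0)$ maps $\Sigma$ into itself and real points to real points. The hyperbolic density of $\Sigma$ is constant along the real axis. By the Schwarz–Pick lemma, the derivative of this function therefore has modulus at most one at real $t$. This says that
$$\beta\,\big|\mathbb E_\nu[\dot g_t\mid i\in T]-\mathbb E_\nu[\dot g_t\mid i\notin T]\big|\le2 .$$
Multiplying by $\nu(i\in T)\,\nu(i\notin T)\le1/4$ gives $|\operatorname{Cov}_\nu(\dot g_t,\mathbf 1_{i\in T})|\le1/(2\beta)$. Summing over $i\in U\setminus S$ proves the claim. ∎

### A.3 Locating the transition

Let $g_t^*(T)=g_t(T^c)$ be the mirror image of $g_t$. Taking complements shows that Lemma A.2 also holds for $g^*$.

A *test* is a pair $(G,U)$ with $G\in\{g,g^*\}$ and $|U|=3m$. Consider the law on subsets of $U$ given by
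$$\nu(T)\propto\exp\big(\beta(G_t(T)+\sigma|T|)\big).$$
As $\sigma$ runs over $\mathbb R$, the mean of $|T|$ increases from $0$ to $3m$, with derivative $\beta\operatorname{Var}_\nu|T|>0$. Let $\sigma_{G,U}(t)$ be the value at which the mean is $m$. We call the resulting law *balanced*.

By the implicit function theorem and Lemma A.2, the function $\sigma_{G,U}$ is smooth and
$$|\dot\sigma_{G,U}|=\frac{|\operatorname{Cov}_\nu(\dot G_t(T),|T|)|}{\operatorname{Var}_\nu|T|}\le\frac{3m}{2\beta\operatorname{Var}_\nu|T|}. \tag{7}$$
We will track the minimum over all tests,
$$\tau(t)=\min_{(G,U)}\sigma_{G,U}(t).$$

**Lemma A.3.** *Fix a time and a test, and write $\sigma=\sigma_{G,U}$. There are $V,W\subset U$ with $|V|\le m\le|W|$ such that, for $X\in\{V,W\}$ and all $T\subset U$,*
$$G(X)+\sigma|X|\ge G(T)+\sigma|T|-5\delta m .$$

*Proof.* Let $\nu$ be the balanced law. Markov's inequality for $|T|$ and for $3m-|T|$ gives
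$$\nu(|T|\le m)\ge\frac1{m+1},\qquad\nu(|T|\ge m)\ge\frac1{2m+1}.$$
There are $2^{3m}$ subsets of $U$, and $2m+1\le2^{2m}$. So each of the two events contains a set $X$ with $\nu(X)\ge2^{-5m}\ge2^{-5m}\nu(T)$. Taking logarithms proves the claim. ∎

**Lemma A.4.** *We have $\tau(0)\le-1$ and $\tau(L)>0.32$.*

*Proof.* At $t=0$, take $G=g^*$. By (6), the elements of $U$ are included independently with odds $\exp(\beta(\sigma+1-\delta))$. The law is balanced when these odds equal $1/2$, that is, when $\sigma=-1$.

At $t=L$ we have $g=g^*$. After adding a constant to $G$, (6) gives
$$0\le G(T)-(1-\delta)\big||T|-2m\big|\le\delta .$$
Take any test and apply Lemma A.3 with $X=W$ and $T=\emptyset$. With $j=|W|\in[m,3m]$, we obtain
$$\sigma j\ge(1-\delta)(2m-|j-2m|)-\delta-5\delta m\ge(1-\delta)\frac j3-6\delta j .$$
Hence $\sigma\ge1/3-7\delta>0.32$. ∎

### A.4 The transition stays sharp

The next lemma shows that the denominator in (7) is of order $m^2$ for the tests that determine $\tau$.

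**Lemma A.5.** *Suppose that $\tau(t)\in[0.31,0.32]$. Then the balanced law of every test attaining $\tau(t)$ satisfies $\operatorname{Var}_\nu|T|\ge m^2/40$.*

*Proof.* Fix $G\in\{g,g^*\}$ at time $t$, and put
$$M=\max_{|T|=m}G(T),\qquad M'=\max_{|T|=3m}G(T).$$
The first part of Lemma A.2 gives
$$G(T)\le M+\big||T|-m\big|\qquad\text{for all }T. \tag{8}$$

We first show that $G(\emptyset)$ is much larger than $M$. Choose $U'$ of size $3m$ with $G(U')=M'$. Apply Lemma A.3 to the test $(G,U')$, with $T=U'$. Since $\sigma_{G,U'}\ge0.31$, we obtain a set $V$ of size $v\le m$ with
$$G(V)\ge M'+0.31(3m-v)-0.005m=M'+0.925m-0.31v. \tag{9}$$
By (8), also $G(V)\le M+m-v$. Hence
$$0.69\,v\le M-M'+0.075m. \tag{10}$$
In particular, $M'-M\le0.075m$.

The same argument applies to the mirror image of $G$, for which $M$ and $M'$ are exchanged. It gives $M-M'\le0.075m$. Now (10) implies $v\le0.22m$, and (9) yields
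$$G(\emptyset)\ge G(V)-v\ge M+0.85m-1.31v\ge M+0.56m. \tag{11}$$
This holds for both choices of $G$.

Now let $(G,U)$ attain $\tau=\tau(t)$, and let $\nu$ be its balanced law. If $T\subset U$ and $\big||T|-m\big|\le m/6$, then (8) gives
$$G(T)+\tau|T|\le M+\frac m6+0.32\cdot\frac{7m}6=M+0.54m .$$
By (11), each such set has
$$\nu(T)\le\frac{\nu(T)}{\nu(\emptyset)}\le e^{-0.02\beta m}\le2^{-20m}.$$
Together these sets have probability at most $2^{-17m}<0.1$. The mean of $|T|$ is $m$, so its variance is at least $0.9\,(m/6)^2=m^2/40$. ∎

*Proof of Theorem 3.1.* The function $\tau$ is a minimum of finitely many smooth functions. It is therefore Lipschitz on $[0,L]$, and at almost every $t$ its derivative is that of a test attaining the minimum. By (7) and Lemma A.5,
$$|\dot\tau(t)|\le\frac{60}{\beta m}\qquad\text{for almost every }t\text{ with }\tau(t)\in[0.31,0.32].$$
By Lemma A.4, $\tau$ crosses this whole interval between the times $0$ and $L$. Since $m\ge n/7$ for $n\ge4$, we get
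$$L\ge\frac{\beta m}{6000}=\frac{m\log\kappa}{12000}\ge10^{-5}\,n\log\kappa .$$
Hence $1-\rho\le2e^{-L}\le2\kappa^{-cn}$ with $c=10^{-5}$. This holds for every upper bound $\rho\in(0,1)$ on the local rates. The local rate is continuous in $h$, so its maximum over the box is attained and is at least $1-2\kappa^{-cn}$. ∎

## B Proof of the lower bound for linear methods

Put $a=\sqrt\kappa$. The games constructed below have $u_i''=1$ at all queried points. We therefore fix the matrices $M_{kj}$ that the method uses when it observes these Hessians.

### B.1 Curvatures that change with time

A *scenario* consists of a point $x^*$ and diagonal matrices $H^0,\dots,H^{N-1}$ with entries in $[1/a,a]$. In a scenario, the method receives the answers $F^k=(H^k+B)(x^k-x^*)$.

**Lemma B.1.** *There is $\gamma\ge\big(1+4\kappa^{(3-n)/4}/(\kappa-1)\big)^{-1}$ with the following property. For all fixed matrices $M_{kj}$, some scenario has $x^*\neq0$ and $\|x^N-x^*\|\ge\gamma^N\|x^*\|$.*

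*Proof.* Let $r=\lfloor n/2\rfloor+1$ and $v_i=a^{-|i-r|}$. The matrix $B$ is a signed cyclic permutation, so $\mathcal V=\{\pm B^jv:j\in\mathbb Z\}$ is a finite set of vectors of equal norm. Define
$$\mathcal C=\operatorname{conv}\big\{(w,(H+B)w):\ w\in\mathcal V,\ h\in[1/a,a]^n\big\}.$$

Take $h_i=a$ for $i<r$ and $h_i=1/a$ for $i\ge r$. Then $(H+B)v=\varepsilon e_n$, where
$$\varepsilon=a^{-\lfloor n/2\rfloor}+a^{-\lceil n/2\rceil}\le2a^{(1-n)/2}.$$
So $(v,\varepsilon e_n)\in\mathcal C$.

Next choose $w\in\mathcal V$ with $w_n=1$. Average the point given by $w$ and $h_n=1/a$ with the point given by $-w$ and $h_n=a$, keeping the other curvatures equal. This shows that $\big(0,-\tfrac12(a-1/a)e_n\big)\in\mathcal C$.

A convex combination of these two elements of $\mathcal C$ is $(\gamma v,0)$, where
$$\gamma^{-1}=1+\frac{2\varepsilon}{a-1/a}\le1+\frac{4\kappa^{(3-n)/4}}{\kappa-1}.$$
Conjugation by $B$ permutes the entries of a diagonal matrix, so $\mathcal C$ is invariant under $(w,y)\mapsto\pm(Bw,By)$. Therefore
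$$(\gamma w,0)\in\mathcal C\qquad\text{for every }w\in\mathcal V. \tag{12}$$

Let $\mathcal K_k$ be the convex hull of the histories $(x^*,F^0,\dots,F^{k-1})$ over all scenarios with $x^*\in\mathcal V$. We claim that $(\gamma^kw,0,\dots,0)\in\mathcal K_k$ for all $w\in\mathcal V$. This is clear for $k=0$.

For each fixed $H$, appending the answer $(H+B)(x^k-x^*)$ is a linear operation on histories. It therefore maps $\mathcal K_k$ into $\mathcal K_{k+1}$. When all earlier answers vanish, $x^k=0$. By the induction hypothesis, $\mathcal K_{k+1}$ thus contains
$$\gamma^k\big(w,0,\dots,0,-(H+B)w\big)$$
for all $w$ and $H$. Convexity and (12) complete the induction.

The error $x^N-x^*$ is a linear function of the history, and it equals $-\gamma^Nv$ at a point of $\mathcal K_N$. By convexity of the norm, some scenario has error at least $\gamma^N\|v\|=\gamma^N\|x^*\|$. ∎

### B.2 Realizing a scenario by one game

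*Proof of Theorem 4.1.* In a scenario, a player who repeats a strategy may receive inconsistent answers. We first modify the method so that it ignores such answers.

Proceed by induction on $k$, viewing each query coordinate $x_i^k$ of the modified method as a polynomial in the scenario. Call $(k,i)$ a *repeat* if $x_i^k$ and $x_i^j$ are the same polynomial for some $j<k$. In that case, take the least such $j$ and use
$$F_i^j+\big(B(x^k-x^j)\big)_i$$
in place of the answer $F^k_i$. The modified method is still linear, with fixed matrices, so Lemma B.1 applies to it.

Perturb the resulting scenario so that all curvatures lie in $(1/a,a)$ and distinct polynomials $x_i^k$ take distinct values. This is possible because we only need to avoid the zero sets of finitely many nonzero polynomials. The error ratio changes by an arbitrarily small amount.

Now define the private costs by
$$u_i'(y)=-(Bx^*)_i+\theta_i(y)(y-x_i^*).$$
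For each $(k,i)$ with $k<N$ that is not a repeat, put $q=x_i^k$. If $q\ne x_i^*$, set
$$\theta_i(y)=\frac{h_i^k(q-x_i^*)+y-q}{y-x_i^*}$$
on a neighbourhood of $q$ small enough that the values stay in $(1/a,a)$. If $q=x_i^*$, set $\theta_i=1$ near $q$. For each player these points $q$ are distinct. A partition of unity joins the local pieces to the constant $1$ and gives a smooth function $\theta_i:\mathbb R\to[1/a,a]$.

This is a secant-bounded ring with $u_i''=1$ at every query. Its gradients equal the scenario's answers at non-repeats, and they equal the substituted answers at repeats. By induction, the original method on this game has the same iterates as the modified method in the scenario. Letting the perturbation tend to zero proves the bound on the supremum.

Finally, $\gamma^N\le1/2$ requires $N\ge(\log2)/(\gamma^{-1}-1)\ge(\kappa-1)\kappa^{(n-3)/4}/6$. ∎
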